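# Unconditional convergence of the regularized semi-discrete JKO scheme on arbitrary point clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cances, Nenna, Omarov and Pass showed that an entropically regularized Jordan–Kinderlehrer–Otto (JKO) step, from a density to a fixed finite set, can be computed by solving an ODE in the regularization parameter. We turn this single step into a time-stepping scheme for aggregation–diffusion equations and prove that it converges with no condition linking the mesh size $h$, the time step $\tau$ and the regularization. Between steps, each atom is spread over its smoothed Voronoi cell. Stopping the ODE at $t$ then adds exactly the viscosity $(1-t)/t$ to the limit equation, in every regime and on every point cloud. For diffusion exponents $1\le m\le2$ the Wasserstein error is $O(h^{1/2}+\tau^{1/4})$, uniformly up to the unregularized endpoint $t=1$. An algebraic rate holds for every $m\geq 1$. The cloud need not be regular, the solution may have free boundaries, and the potentials need only be semiconvex. The main tool is an exact displacement convexity inequality for two densities glued along entropic plans.

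## 1 Introduction

Many diffusion equations are gradient flows for the quadratic Wasserstein distance $W_2$, and can be solved by repeatedly minimizing a transport cost plus an energy [1, 18]. Cances, Nenna, Omarov and Pass [8] study a computable version of such a minimization,

$$\inf_{\nu\in\mathcal P(Y),\ \gamma\in\Gamma(\mu,\nu)}\ t\int_{X\times Y}c\,d\gamma+(1-t)\operatorname{Ent}(\gamma\,|\,\mu\otimes\sigma)+tF(\nu).\tag{1}$$

Here $\mu$ has a density on $X$, the set $Y$ is finite, and $\sigma$ is a reference measure on $Y$. They characterize the solutions by a well-posed ODE in $t$. One of their motivations is that for $c(x,y)=|x-y|^2/(2\tau)$, problem (1) approximates one time step of a gradient flow.

This leaves open whether (1) can compute the flow itself. The output $\nu$ is atomic and the input $\mu$ is not, so the iteration must first be defined. Earlier work on related schemes shows what can go wrong.

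- **Freezing.** Hraivoronska and Santambrogio [15] restrict the unregularized JKO scheme to a grid of spacing $h$. They prove convergence when $h/\tau\to0$ and show that this condition is sharp: if $\tau$ is small compared with $h$, mass cannot move. They leave aside both convergence rates and the combination of a grid with entropic regularization.
- **Entropic diffusion.** In continuous space, Peyré's entropic scheme [21] converges when the regularization vanishes fast enough [11]. At the scaling of (1) with fixed $t$, it adds a linear diffusion [4]. Baradat and Cherf [3] give a rate as this diffusion and $\tau$ tend to zero.
- **Accumulation of errors.** Comparing each approximate step with an exact one multiplies the one-step error by about $1/\tau$. See [22] for a semi-discrete instance.

Finite volume schemes avoid these difficulties by giving up the exact transport step. Convergence results for them include [2, 9, 16].

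We keep the step (1), and obtain the next source by spreading each atom over its *smoothed* Voronoi cell, with the same regularization as in (1). This choice removes all compatibility conditions between the parameters. For linear $F$ in continuous space, the resulting alternation of blurring and minimizing is the proximal sampler of [19], which was related to entropic JKO steps in [13].

### Contributions

1. **An unconditional error estimate.** Let $\varepsilon=(1-t)/t$, and let $u$ solve
$$\partial_su=\Delta(u^m+\varepsilon u)+\operatorname{div}\big(u\nabla(V_1+V_2*u)\big)\tag{2}$$
with no-flux boundary conditions. For every cloud $Y$ of covering radius $h$, the iterates satisfy
$$\max_{k\tau\le T}W_2^2(\nu^k,u_{k\tau})\le C(h+\sqrt\tau)^{\theta},\qquad \theta=\min\{1,\tfrac1{m-1}\}.$$
The constant is independent of $Y$, $\tau$ and $t\in[t_0,1]$ (Theorem 5.3). Comparing with the inviscid equation adds only $C(1-t)$. To our knowledge, this is the first convergence theorem for an entropic JKO scheme on a fixed finite set that requires no relation among its three parameters.

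2. **Displacement convexity along entropic plans.** We prove a version of McCann's inequality [20] for two densities glued through a common discrete measure (Proposition 3.1). It has a remainder of favorable sign, which exactly cancels the cost of the randomness in a regularized step (Lemma 3.2).

3. **Stability on arbitrary clouds.** The scheme satisfies an energy inequality and a maximum principle (Lemma 4.1). Its densities are uniformly bounded (Proposition 4.3) and converge strongly (Corollary 5.4).

### Organization

Section 2 defines the scheme and collects estimates on smoothed cells. Section 3 proves the convexity inequality. Section 4 establishes uniform bounds and consistency, and Section 5 proves the error estimate. Section 6 gives examples, one of which shows why simpler reconstructions fail.

## 2 Problem Statement and Preliminary Results

Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior. Fix $m\ge1$, $T>0$ and $t_0\in(0,1)$, and put $\bar\varepsilon=(1-t_0)/t_0$. Physical time is denoted by $s$. Integrals without a stated measure are Lebesgue integrals over $X$.

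Set $U(r)=r\log r$ and $\beta(z)=e^{z-1}$ if $m=1$. If $m>1$, set
$$U(r)=\frac{r^m}{m-1},\qquad \beta(z)=\Big(\frac{m-1}{m}z_+\Big)^{1/(m-1)}.$$
Then $\beta=(U^*)'$, $\beta(U'(r))=r$ and $(\beta^m)'=\beta$. On bounded sets $\beta$ is $\theta$-Hölder, where $\theta=1$ for $m\le2$ and $\theta=1/(m-1)$ for $m>2$.

We assume the following.

- The potentials $V_1,V_2:\mathbb R^n\to\mathbb R$ are semiconvex, and $V_2$ is even.
- The initial datum $u_0$ is a bounded probability density on $X$. If $m=1$, it is also bounded away from zero.

Write $\Psi[\alpha]=V_1+V_2*\alpha$. Fix $L\ge1$ such that $V_2$ is $L$-Lipschitz on $X-X$ and $\Psi[\alpha]$ is $L$-Lipschitz on $X$ for all $\alpha\in\mathcal P(X)$. The free energy of (2) is $\mathcal F_\varepsilon=\mathcal U+\varepsilon\operatorname{Ent}+\mathcal V$, where
$$\mathcal U(\alpha)=\int U(\alpha),\qquad \operatorname{Ent}(\alpha)=\int\alpha\log\alpha,\qquad \mathcal V(\alpha)=\int\big(V_1+\tfrac12V_2*\alpha\big)\alpha .$$

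A *solution with viscosity* $\varepsilon\in[0,\bar\varepsilon]$ is a weakly continuous curve $(u_s)_{s\in[0,T]}$ of probability densities on $X$, starting at $u_0$, such that $u_s^m+\varepsilon u_s\in W^{1,1}(\operatorname{int}X)$ for a.e. $s$ and

$$\begin{gathered}\partial_su+\operatorname{div}(ub)=0\ \text{ in }\mathcal D'((0,T)\times\mathbb R^n),\qquad ub=-\nabla(u^m+\varepsilon u)-u\nabla\Psi[u]\ \text{ a.e. in }X,\\ \mathcal F_\varepsilon(u_s)+\int_0^s\|b_{s'}\|_{L^2(u_{s'})}^2\,ds'\le\mathcal F_\varepsilon(u_0)\quad\text{for all }s.\end{gathered}\tag{3}$$

The Wasserstein gradient flow of $\mathcal F_\varepsilon$ is such a solution; see [1, §11.2], and [12] for semiconvex interactions. Our proofs use only (3).

Constants $C$ depend only on $X,m,T,t_0,V_1,V_2$ and $\|U'(u_0)\|_\infty$. Constants $C_M$ may also depend on a number $M$.

### The scheme

Let $Y=\{y_1,\dots,y_N\}\subset X$ be any set of distinct points. Let $\sigma_j$ be the volume of the Voronoi cell of $y_j$ in $X$, and let $\sigma$ be the measure on $Y$ with these weights. (Remark 5.5 treats the counting measure used in [8].) For $\tau\in(0,1]$ and $t\in[t_0,1]$, set
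$$h=\max_{x\in X}\min_j|x-y_j|,\quad \delta=h+\sqrt\tau,\quad \varepsilon=\frac{1-t}t,\quad \eta=\varepsilon\tau,\quad c(x,y)=\frac{|x-y|^2}{2\tau}.$$
The smoothed Laguerre cells with potential $q\in\mathbb R^N$ are

$$\pi^q_j(x)=\frac{\sigma_j e^{-(c(x,y_j)+q_j)/\varepsilon}}{\sum_i\sigma_i e^{-(c(x,y_i)+q_i)/\varepsilon}},\qquad x\in\mathbb R^n.\tag{4}$$

When $t=1$, $\pi^0_j$ is the indicator of the $j$-th Voronoi cell. Put $v_j=\int\pi_j^0$. We identify measures and functions on $Y$ with vectors. Starting from $\nu^0=\int\pi^0u_0$, define

$$\boxed{\begin{aligned}&\rho^k_j=\nu^k_j/v_j,\qquad \mu_k=\sum_j\rho^k_j\pi^0_j,\qquad \Psi_k=\Psi[\nu^k],\\ &\nu^{k+1}\text{ solves (1) with }\mu=\mu_k\text{ and }F(\nu)=\sum_jv_jU(\nu_j/v_j)+\Psi_k\cdot\nu .\end{aligned}}\tag{5}$$

Each step is strictly convex in $\nu$. Until Theorem 5.3 we assume that $t<1$ and $\delta\le1$.

### Duality

Let $\mathrm{KL}$ denote the relative entropy of probability vectors, and set
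$$g^q=-\varepsilon\log\sum_j\pi^0_je^{-q_j/\varepsilon},\qquad \bar y^q=\sum_j\pi^q_jy_j,\qquad \kappa^q=\varepsilon\,\mathrm{KL}(\pi^q|\pi^0).$$
Direct computation gives, for every probability vector $\pi$,

$$\pi\cdot q+\varepsilon\,\mathrm{KL}(\pi|\pi^0(x))=g^q(x)+\varepsilon\,\mathrm{KL}(\pi|\pi^q(x)),\tag{6}$$

as well as

$$\nabla\pi_j^q=\pi^q_j(y_j-\bar y^q)/\eta,\qquad \tau\nabla g^q=\bar y^0-\bar y^q.\tag{7}$$

Taking $\pi=\pi^q(x)$ and $\pi=\pi^0(x)$ in (6), we get

$$\pi^q\cdot q+\kappa^q=g^q\le\pi^0\cdot q,\qquad 0\le\kappa^q\le(\pi^0-\pi^q)\cdot q\le\operatorname{osc}q.\tag{8}$$

For a probability density $\alpha$ and a positive probability vector $\nu$, define

$$\mathcal W(\alpha,\nu)=\tau\max_{q\in\mathbb R^N}\Big\{\int g^q\alpha-q\cdot\nu\Big\}.\tag{9}$$

For fixed parameters, $g^q-\min_jq_j$ is bounded on $X$ uniformly in $q$. The objective is therefore coercive modulo constants, and the maximum is attained. Maximizers are characterized by $\int\pi^q\alpha=\nu$. We then say that $q$ *matches* $\alpha$ to $\nu$, and (8) gives $\mathcal W(\alpha,\nu)=\tau\int\kappa^q\alpha$.

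The density $\mu_k$ is matched to two consecutive iterates. First, $a^k=-\varepsilon\log\rho^k$ matches it to $\nu^k$, because

$$\mu_k\pi_j^{a^k}=\rho_j^k\pi^0_j,\qquad g^{a^k}=-\varepsilon\log\mu_k.\tag{10}$$

Second, the dual objective $\int g^p\mu_k-\sum_jv_jU^*(p_j-\Psi_k(y_j))$ of the step is coercive. At a maximizer $p^k$ we have $v_j\beta(p^k_j-\Psi_k(y_j))=\int\pi_j^{p^k}\mu_k>0$. By (6) and the convexity of $U$, the plan $\mu_k\pi^{p^k}$ solves (1). Thus

$$\nu^{k+1}=\int\pi^{p^k}\mu_k,\qquad p^k=U'(\rho^{k+1})+\Psi_k.\tag{11}$$

We abbreviate $g_k=g^{p^k}$ and $\kappa_k=\kappa^{p^k}$.

**Remark 2.1 (The governing ODE).** Freeze $\mu_k$, $v$ and $\Psi_k$, and let the parameter in (4) take a running value $t'\in[0,1)$. The gradient $\mathcal G(p,t')$ of the dual objective is smooth on the convex open set where all $\beta(p_j-\Psi_k(y_j))$ are positive, and $D_p\mathcal G$ is negative definite there. Its zero is therefore the unique solution of
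$$D_p\mathcal G\,\dot p+\partial_{t'}\mathcal G=0,\qquad p_j(0)=U'\Big(\frac{\sigma_j}{|X|v_j}\Big)+\Psi_k(y_j).$$
This is the Cauchy problem of [8, Theorem 3.3] with $z=-p$. One step of (5) consists of integrating it up to $t'=t$.

### Two estimates on smoothed cells

**Lemma 2.2.** *For every $x\in\mathbb R^n$ and every probability vector $\pi$,*
$$\sum_j\pi_j|x-y_j|^2\le4\eta\,\mathrm{KL}(\pi|\pi^0(x))+C\big(\delta^2+\operatorname{dist}(x,X)^2\big).$$

*Proof.* Let $\zeta_\eta=\sum_j\sigma_je^{-|x-y_j|^2/(2\eta)}$. By the Gibbs variational principle, the left side is at most $4\eta\,\mathrm{KL}(\pi|\pi^0(x))+4\eta\log(\zeta_{2\eta}/\zeta_\eta)$.

For $x'$ in the $j$-th Voronoi cell we have $|x-y_j|^2\ge\frac12|x-x'|^2-h^2$. Hence $\zeta_{2\eta}\le C\eta^{n/2}e^{h^2/(4\eta)}$. By convexity, the ball of radius $\sqrt\eta$ about the projection of $x$ on $X$ meets $X$ in volume at least $\eta^{n/2}/C$. Hence
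$$\zeta_\eta\ge C^{-1}\eta^{n/2}\exp\big(-(\operatorname{dist}(x,X)+\sqrt\eta+h)^2/(2\eta)\big).$$
The claim follows because $\eta\le\bar\varepsilon\delta^2$. ∎

In particular, if $q$ matches $\alpha$ to $\nu$, then

$$W_2^2(\alpha,\nu)\le\int\alpha\sum_j\pi^q_j|x-y_j|^2\le4\mathcal W(\alpha,\nu)+C\delta^2.\tag{12}$$

The next lemma takes the place of a regularity assumption on the mesh. The function
$$\omega^q(x)=\eta\log\sum_j\sigma_j\exp\big((x\cdot y_j-\tfrac12|y_j|^2-\tau q_j)/\eta\big)$$
is convex, with gradient $\bar y^q$. With $e_1,\dots,e_n$ the standard basis, put
$$\Theta^q_r(x)=\frac1r\sum_{l=1}^n\big[\omega^q(x+re_l)+\omega^q(x-re_l)-2\omega^q(x)\big],\qquad \Theta_0^q=0.$$
This quantity is nonnegative and nondecreasing in $r$. The proof below combines the duality of Bobkov and Götze [6] with the fact that the gradient of a convex function oscillates little on average, as exploited in [10].

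**Lemma 2.3.**

*(i) For all $r>0$ and all probability vectors $\pi$,*
$$W_1(\pi,\pi^q(x))\le\frac{n\eta}r\mathrm{KL}(\pi|\pi^q(x))+\Theta_r^q(x).$$

*(ii) If $\operatorname{osc}q\le M$ and $r\le M\delta$, then $\Theta^q_r\le C_M\delta$ on $X$. Moreover, for Lipschitz $\varphi\ge0$,*
$$\int\varphi\,\Theta^q_r\le nr\Big(\int\varphi+C_M\delta\int(\varphi+|\nabla\varphi|)\Big).$$

*(iii) If $f$ is Lipschitz, $0\le f\le M$ and $0<\lambda\le\delta$, then*
$$\int f(x)\,\Theta^0_{\lambda f(x)}(x)\,dx\le C_M\lambda\int(f^2+\delta f|\nabla f|).$$

*Proof.* (i) Let $\psi$ be 1-Lipschitz, let $\lambda=r/(n\eta)$, and let $y,y'$ be independent with law $\pi^q(x)$. By Jensen's inequality and symmetry, followed by the convexity of $\log\cosh$ and Hölder's inequality,
$$\mathbb E e^{\lambda(\psi(y)-\mathbb E\psi)}\le\mathbb E\cosh(\lambda|y-y'|)\le\prod_{l=1}^n\big(\mathbb E\cosh(r(y-y')\cdot e_l/\eta)\big)^{1/n}=e^{\lambda\Theta_r^q(x)}.$$
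The Gibbs principle gives $\lambda(\pi-\pi^q(x))\cdot\psi\le\mathrm{KL}(\pi|\pi^q(x))+\lambda\Theta^q_r(x)$. Now take the supremum over $\psi$.

(ii) Write $\omega^q=\frac12|x|^2-\phi$. By Lemma 2.2 and (8), $|\nabla\phi|=|x-\bar y^q|\le C_M\delta$ within distance $r$ of $X$. This gives the pointwise bound.

Let $\varphi\in BV(\mathbb R^n)$ be nonnegative and vanish outside $X$. The integral of $\varphi$ against the $l$-th second difference of $\phi$ equals
$$-\int_{\mathbb R^n}\big(\varphi(\cdot+re_l)-\varphi\big)\big(\phi(\cdot+re_l)-\phi\big).$$
Therefore

$$\int\varphi\,\Theta_r^q\le nr\Big(\int\varphi+C_M\delta\,|D\varphi|(\mathbb R^n)\Big).\tag{13}$$

If $\varphi$ is Lipschitz on $X$, the trace theorem gives $|D\varphi|(\mathbb R^n)\le C\int(\varphi+|\nabla\varphi|)$.

(iii) By monotonicity in $r$,
$$f\,\Theta^0_{\lambda f}\le\int_f^{2f}\Theta^0_{\lambda z}\,dz\le\int_0^{2M}\mathbf 1_{\{f>z/2\}}\Theta^0_{\lambda z}\,dz .$$
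Extend $f$ by zero and apply (13) to each indicator. By the coarea formula, the result is at most $C_M\lambda\big(\int f^2+\delta|D(f^2)|(\mathbb R^n)\big)$. The trace theorem concludes the proof. ∎

## 3 Displacement Convexity Along Entropic Plans

We use the following result of Brenier [7] and McCann [20]. Let $f,f'\geq0$ be integrable on $X$ with the same positive mass. There is a convex function on $\mathbb R^n$ whose gradient $Z$ takes values in $X$ and pushes $f$ to $f'$. Moreover $f=f'(Z)\det DZ$ a.e. on $\{f>0\}$, where $DZ$ is the absolutely continuous part of the derivative.

Suppose that $p$ matches $\alpha$ to $\nu$, and that $q$ matches $\alpha'$ to the same $\nu$. Let $Z_j$ be the Brenier map from $\alpha\pi_j^p$ to $\alpha'\pi^q_j$. The *gluing* of $(\alpha,\alpha')$ through $\nu$ and its barycentric map are
$$\chi=\sum_j(\mathrm{id},Z_j)_\#(\alpha\pi_j^p)\in\Gamma(\alpha,\alpha'),\qquad \bar Z=\sum_j\pi^p_jZ_j .$$
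On $\{\alpha>0\}$, define
$$\mathcal L(x)=\sum_j\pi^p_j(x)\log\frac{\alpha'(Z_j(x))}{\alpha(x)},\qquad \mathcal S(x)=\sum_j\pi_j^p(x)\,\mathrm{KL}\big(\pi^p(x)\,\big|\,\pi^q(Z_j(x))\big)\ge0 .$$

The coupling $\chi$ need not be optimal, and $\bar Z$ need not be monotone. Nevertheless, $\bar Z$ satisfies the divergence inequality on which the transport proofs in [14, 20] rest. A different convexity property, for unregularized Laguerre cells, was found in [5].

**Proposition 3.1.** *Let $\varphi\in W^{1,1}(\operatorname{int}X)$ be nonnegative and vanish a.e. on $\{\alpha=0\}$. Then*

$$\boxed{-\int\nabla\varphi\cdot(x-\bar Z)\le\int\varphi\,(\mathcal L-\mathcal S).}\tag{14}$$

*Proof.* Write $\pi_j=\pi^p_j(x)$, and first replace each $Z_j$ by a mollification. The corresponding $\bar Z$ still takes values in the convex set $X$, so $x-\bar Z$ has a nonnegative outward normal component on $\partial X$. Integration by parts gives
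$$-\int\nabla\varphi\cdot(x-\bar Z)\le\int\varphi\Big(n-\sum_j\pi_j\operatorname{tr}DZ_j-\sum_j\nabla\pi_j\cdot Z_j\Big).$$
The mollified maps converge boundedly a.e. Their divergences are nonnegative and converge a.e. to $\operatorname{tr}DZ_j$. By Fatou's lemma, the inequality holds for the original maps.

Since $DZ_j$ is symmetric and nonnegative, a.e. on $\{\alpha>0\}$ we have
$$n-\operatorname{tr}DZ_j\le-\log\det DZ_j=\log\frac{\alpha'(Z_j)}{\alpha}+\log\frac{\pi^q_j(Z_j)}{\pi_j}.$$

By (4), there are constants $c_j$ such that
$$(y_j-y_i)\cdot z/\eta=\log\pi_j^q(z)-\log\pi_i^q(z)+c_j-c_i\quad\text{for all }z.$$
These constants cancel when summed against $\pi_i\pi_j$. Hence (7) yields
$$\sum_j\nabla\pi_j\cdot Z_j=\frac1\eta\sum_{i,j}\pi_i\pi_j(y_j-y_i)\cdot Z_j=\sum_{i,j}\pi_i\pi_j\log\frac{\pi^q_j(Z_j)}{\pi_i^q(Z_j)}=\sum_j\pi_j\log\frac{\pi_j^q(Z_j)}{\pi_j}+\mathcal S.$$
Substituting these two computations into the first inequality proves (14). ∎

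A regularized step moves mass randomly. Each step can add an amount of order $\eta$ to $\mathcal W$, and over $T/\tau$ steps this would not vanish. The next lemma shows that the remainder $\mathcal S$ pays for it exactly.

**Lemma 3.2.** *Let $\alpha$ be a probability density of finite entropy, and let $\bar Z$ come from the gluing of $(\mu_k,\alpha)$ through $\nu^k$. Then*
$$\frac{\mathcal W(\alpha,\nu^{k+1})-\mathcal W(\alpha,\nu^k)}\tau\le-\int\mu_k\nabla g_k\cdot(x-\bar Z)+\varepsilon\big(\operatorname{Ent}(\alpha)-\operatorname{Ent}(\mu_k)\big)+\int\mu_k\kappa_k .$$

*Proof.* Write $\mu,a,p$ for $\mu_k,a^k,p^k$, and set $Q(\pi,z)=\eta\,\mathrm{KL}(\pi|\pi^0(z))$. For any $q'$, (11) and (6) give
$$\int g^{q'}\alpha-q'\cdot\nu^{k+1}=\int\big(g^{q'}(z)-q'\cdot\pi^p(x)\big)\,d\chi(x,z)\le\frac1\tau\int Q(\pi^p(x),z)\,d\chi .$$
Thus $\mathcal W(\alpha,\nu^{k+1})\le\int Q(\pi^p(x),z)\,d\chi$. For the potential $q$ matching $\alpha$ to $\nu^k$, the same computation with the remainder of (6) kept gives
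$$\mathcal W(\alpha,\nu^k)=\int Q(\pi^a(x),z)\,d\chi-\eta\int\mu\mathcal S .$$

The function $Q(\pi,z)+z\cdot\sum_j\pi_jy_j$ is the sum of a function of $\pi$ and a function of $z$. Therefore
$$Q(\pi^p(x),z)-Q(\pi^a(x),z)=\tau(\kappa^p-\kappa^a)(x)+(\bar y^p-\bar y^a)(x)\cdot(x-z).$$
By (7) and (10), $\bar y^p-\bar y^a=-\tau\nabla g_k-\eta\nabla\log\mu$. Since $\kappa^a\ge0$, we obtain
$$\mathcal W(\alpha,\nu^{k+1})-\mathcal W(\alpha,\nu^k)\le\tau\int\mu\kappa_k-\tau\int\mu\nabla g_k\cdot(x-\bar Z)+\eta\Big[\int\mu\mathcal S-\int\nabla\mu\cdot(x-\bar Z)\Big].$$
By (14) with $\varphi=\mu$, the bracket is at most $\int\mu\mathcal L=\operatorname{Ent}(\alpha)-\operatorname{Ent}(\mu)$. ∎

## 4 Uniform Bounds and Consistency

To use Lemma 3.2, we must show that $\mu_k\nabla g_k$ is close to the gradient of a nonnegative function plus the drift $\mu_k\nabla\Psi_k$. We begin with two structural properties of the scheme. Put
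$$E_k=\sum_jv_j\big(U(\rho_j^k)+\varepsilon\rho^k_j\log\rho_j^k\big).$$

**Lemma 4.1.** *For every $k\geq0$,*

$$\varepsilon\int\mu_k\,\mathrm{KL}(\pi^{a^k}|\pi^{p^k})\le E_k-E_{k+1}+\Psi_k\cdot(\nu^k-\nu^{k+1}),\tag{15}$$

$$\|U'(\rho^{k+1})\|_\infty\le C\Big(1+\sum_{i<k}W_1(\nu^i,\nu^{i+1})\Big).\tag{16}$$

*Proof.* By (6) and (8), the left side of (15) equals $p^k\cdot(\nu^k-\nu^{k+1})+\int\mu_k(\kappa^{a^k}-\kappa_k)$. By (10) and Jensen's inequality,
$$\int\mu_k\kappa^{a^k}+\varepsilon\operatorname{Ent}(\mu_k)=\varepsilon\,\nu^k\cdot\log\rho^k,$$
$$\int\mu_k\kappa_k+\varepsilon\operatorname{Ent}(\mu_k)=\varepsilon\sum_j\int\mu_k\pi_j^{p^k}\log\frac{\mu_k\pi_j^{p^k}}{\pi^0_j}\ge\varepsilon\,\nu^{k+1}\cdot\log\rho^{k+1}.$$
Now (15) follows from (11) and the convexity of $U$.

For (16), fix $z\in\mathbb R$. Define $\bar\rho_j>0$ by $U'(\bar\rho_j)+\varepsilon\log\bar\rho_j+\Psi_k(y_j)=z$, and let $\bar p=U'(\bar\rho)+\Psi_k$. As in (10), $(\pi^0\cdot\bar\rho)\,\pi_j^{\bar p}=\bar\rho_j\pi_j^0$.

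Suppose that $\rho^k\le\bar\rho$, and let $j$ maximize $p^k_j-\bar p_j$. Then $\pi_j^{p^k}\le\pi_j^{\bar p}$ everywhere, so (11) gives $\rho_j^{k+1}\le\bar\rho_j$. The maximum is therefore nonpositive, which means that $\rho^{k+1}\le\bar\rho$. Likewise, $\rho^k\ge\bar\rho$ implies $\rho^{k+1}\ge\bar\rho$.

Thus a step neither raises the maximum nor lowers the minimum of $U'(\rho)+\varepsilon\log\rho+\Psi_k$. Replacing $\Psi_k$ by $\Psi_{k+1}$ changes them by at most $LW_1(\nu^k,\nu^{k+1})$. Since each $\rho^0_j$ is an average of $u_0$, this proves (16). The lower bound is needed only for $m=1$, as $U'\ge0$ otherwise. ∎

When $V_2=0$, inequality (15) says that the discrete free energy $E_k+V_1\cdot\nu^k$ is nonincreasing for all $Y$, $\tau$ and $t$.

By Lemma 2.2 there is a constant $C_1$ such that $|\pi^0(x)\cdot\Psi_k-\Psi_k(x)|\le C_1\delta$ on $X$. Define
$$G_k=g_k-\Psi_k-C_1\delta,\qquad D_k=(\pi^0-\pi^{p^k})\cdot p^k,\qquad \Lambda_k=1+|\nabla g_k|+|\nabla g_{k-1}|,$$
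with $g_{-1}=0$. The function $G_k$ is a Lipschitz substitute for the discrete pressure $U'(\rho^{k+1})$. Indeed, (8) and (11) give

$$0\le\pi^0\cdot U'(\rho^{k+1})-G_k\le D_k+2C_1\delta,\qquad 0\le\kappa_k\le D_k.\tag{17}$$

**Lemma 4.2.** *Suppose that $K\tau\le T$ and $\|U'(\rho^k)\|_\infty\le M$ for $0\le k\le K$. Then $|G_k|\le C_M$ and $\tau\Lambda_k\le C_M\delta$ on $X$ for $k<K$, and*

$$\sum_{k<K}\int(\kappa_k+\tau\Lambda_k)\le C_M.\tag{18}$$

*Moreover, there are functions $R_k\ge0$ such that, with $k$ ranging over $1\le k<K$,*

$$|G_{k-1}-U'(\mu_k)|\le R_k+C\delta,\qquad\sum_k\int R_k\le C_M,\tag{19}$$

$$\sum_k\int|G_k-G_{k-1}|^2\le C_M\,\delta^2/\tau.\tag{20}$$

*Proof.* We have $\|p^k\|_\infty\le C_M$. The pointwise bounds follow from (7), (8) and Lemma 2.2.

*Step 1: an auxiliary entropy.* Let $H(r)=-\log r$ if $m=1$, $H(r)=2r\log r$ if $m=2$, and $H=U'/(m-2)$ otherwise. In all cases $H''(r)=U''(r)/r>0$, and $rH'-H-U'$ is constant. Also, $H$ is bounded on the range $\{r>0:|U'(r)|\le M\}$.

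On this range, $U'$ is bounded and is a Lipschitz function of $\log r$. Hence $|U'(r_1)-U'(r)|\le C_M|r_1-r|/r$, and the Bregman divergence of $H$ satisfies
$$B(r_1|r_2)=\int_{r_2}^{r_1}\frac{r_1-r}r\,U''(r)\,dr\ge\frac{(U'(r_1)-U'(r_2))^2}{C_M}.$$

Put
$$J_k=\pi^0\cdot H(\rho^k)-H(\mu_k)\ge0,\qquad B_k=\sum_j\pi_j^{p^k}B(\mu_k|\rho_j^{k+1}),\qquad \ell_k=W_1(\pi^{p^k},\pi^0).$$
We expand $B(r_1|r_2)=H(r_1)-r_1H'(r_2)+(r_2H'(r_2)-H(r_2))$ and use $\int\mu_k\pi_j^{p^k}=v_j\rho_j^{k+1}$. This gives the identity
$$v\cdot H(\rho^k)-v\cdot H(\rho^{k+1})=\int\Big(J_k+B_k+(\pi^0-\pi^{p^k})\cdot U'(\rho^{k+1})\Big).$$

*Step 2: dissipation.* By (11), the last term of the integrand differs from $D_k$ by at most $L\ell_k$. Lemma 2.3(i)–(ii), with $q=0$ and $r=2nL\tau$, gives $L\int\ell_k\le\frac12\int D_k+C\tau$. Summing the identity over $k$, we get
$$\sum_{k<K}\int(J_k+B_k+D_k+\ell_k)\le C_M .$$
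Since $\tau|\nabla g_k|\le\ell_k$ by (7), this proves (18).

*Step 3: the pressures.* For every $m$ one has $\pi^0\cdot U'(\rho^k)-U'(\mu_k)=(m-2)J_k$. Hence (17) gives (19) with $R_k=D_{k-1}+|m-2|J_k$.

Next, Step 1 gives $|\pi^{p^k}\cdot U'(\rho^{k+1})-U'(\mu_k)|^2\le C_MB_k$. Together with (17), this yields
$$|G_k-U'(\mu_k)|\le C_M\big(B_k^{1/2}+D_k+\ell_k+\delta\big).$$
The functions $D_k$, $\ell_k$ and $R_k$ are bounded by $C_M$. Squaring this estimate and (19), and summing, we bound the left side of (20) by $C_M(1+\delta^2/\tau)$. Finally, $\tau\le\delta^2$. ∎

We can now remove the hypothesis of Lemma 4.2.

**Proposition 4.3.** *There are $M,\delta_0>0$, depending only on the data, such that $\|U'(\rho^k)\|_\infty\le M$ whenever $\delta\le\delta_0$ and $k\tau\le T$.*

*Proof.* Suppose that the bound holds for $k\le K$. We claim that

$$\sum_{k<K}W_1(\nu^k,\nu^{k+1})\le C+C_M\delta,\tag{21}$$

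where $C$ is independent of $M$. Given the claim, choose $M\geq\|U'(u_0)\|_\infty$ larger than the right side of (16) with the sum replaced by $C+1$. Then choose $\delta_0$ so that $C_M\delta_0\le1$. The bound for $K+1$ follows from (16), which closes the induction.

To prove (21), let $r=2nL\tau$ and $\Theta_k=\Theta_r^{p^k}$. We have $W_1(\nu^k,\nu^{k+1})\le\int\mu_kW_1(\pi^{a^k},\pi^{p^k})$. Lemma 2.3(i) and (15) then give
$$LW_1(\nu^k,\nu^{k+1})\le E_k-E_{k+1}+2L\int\mu_k\Theta_k .$$
Since $E_0-E_K\le C$, it remains to sum the last term. For $k=0$ it is at most $C_M\delta$ by Lemma 2.3(ii).

For $k\ge1$, let $\varphi_k=\max\{1,\beta(G_{k-1})\}$. The function $\max\{1,\beta\}$ is locally Lipschitz, so (19) gives
$$|\varphi_k-\max\{1,\mu_k\}|\le C_M(R_k+\delta),\qquad \varphi_k+|\nabla\varphi_k|\le C_M\Lambda_k .$$
In particular, $\mu_k\le(\varphi_k+C_M\delta)+C_MR_k$. Apply the integral bound of Lemma 2.3(ii) to the first term and the pointwise bound to the second. Since $\int\max\{1,\mu_k\}\le|X|+1$ and $\tau\le\delta$, we obtain
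$$\int\mu_k\Theta_k\le nr(|X|+1)+C_M\delta\int(\tau\Lambda_k+R_k).$$
Summing with (18) and (19) proves (21). ∎

From now on $\delta\le\delta_0$ and $K=\lfloor T/\tau\rfloor$, and we write $C$ for $C_M$. Define
$$\xi_k=\beta(G_k),\qquad w_0=0,\qquad w_k=\min\{\xi_k,2\xi_{k-1}\}\quad(k\ge1).$$
The functions $w_k^m$ are Lipschitz and uniformly bounded. The truncation by $2\xi_{k-1}$ keeps $w_k$ small wherever $\mu_k$ is small, which is needed near a free boundary.

**Proposition 4.4.** *We have $w_k\le C\mu_k^\theta$ for $k<K$, and*

$$\sum_{k<K}\tau\int\Big(|w_k-\mu_k|+|\nabla w_k^m-\mu_k\nabla G_k|\Big)\le C\delta^\theta.\tag{22}$$

*Proof.* By (17), $\xi_{k-1}\le\beta(\pi^0\cdot U'(\rho^k))$. If $m\le2$, this is at most $\mu_k$ because $U'$ is concave. If $m>2$, it is at most $C\mu_k^\theta$ because $U'(\rho^k)\le C\rho^k$. This proves the first claim.

The term $k=0$ of (22) is at most $C\delta$. All sums below run over $1\le k<K$. Set
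$$f_k=|G_k-G_{k-1}|,\qquad I=\sum_k\tau\int f_k\Lambda_k,$$
and let $0<\lambda\le\delta$. By (7) and Lemma 2.3(i), applied with the variable radius $r=\lambda f_k(x)$,
$$\tau f_k|\nabla g_i|\le\frac{n\tau}\lambda\kappa_i+f_k\Theta^0_{\lambda f_k},\qquad i\in\{k-1,k\}.$$
We have $|\nabla f_k|\le C\Lambda_k$, and $\sum_k\tau\int f_k\le C\delta$ by (20). Hence Lemma 2.3(iii), (18) and (20) yield
$$I\le C\Big(\delta+\frac\tau\lambda+\frac{\lambda\delta^2}\tau+\frac{\lambda\delta}\tau I\Big).$$
Take $\lambda$ to be a small constant multiple of $\tau/\delta$. The last term is absorbed, and $I\le C\delta$.

By (18), (19) and $\tau\Lambda_k\le C\delta$, we also have $\sum_k\tau\int|G_{k-1}-U'(\mu_k)|\Lambda_k\le C\delta$. The Hölder continuity of $\beta$ gives
$$d_k:=|\xi_k-\mu_k|+|\xi_{k-1}-\mu_k|\le C\big(f_k+|G_{k-1}-U'(\mu_k)|\big)^\theta .$$
Hölder's inequality and (18) therefore imply $\sum_k\tau\int d_k\Lambda_k\le C\delta^\theta$.

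It remains to bound the integrand of (22) by $Cd_k\Lambda_k$. On $\{\xi_k\le2\xi_{k-1}\}$ we have $w_k=\xi_k$ and $\nabla w_k^m=\xi_k\nabla G_k$ a.e., so the bound holds. On the complement, $\xi_k\le2(\xi_k-\xi_{k-1})\le2d_k$, so $\xi_k$, $\xi_{k-1}$ and $\mu_k$ are all at most $3d_k$. There $\nabla w_k^m=2^m\xi_{k-1}\nabla G_{k-1}$ a.e., and the bound holds again. ∎

## 5 The Error Estimate

We compare the scheme and the solution through two evolution variational inequalities, following the strategy of [1, Chapter 4] with $\mathcal W$ in place of $\frac12W_2^2$.

By (10), Lemma 2.2 and Proposition 4.3,

$$W_2^2(\mu_k,\nu^k)\le\int\mu_k\sum_j\pi_j^{a^k}|x-y_j|^2\le C\delta^2.\tag{23}$$

Let $(\alpha_1,\alpha_2)$ be either $(\mu_k,\alpha)$ or $(\alpha,\mu_k)$, and glue this pair through $\nu^k$. By (12) and (23), $\int|x-z|^2d\chi\le C(\mathcal W(\alpha,\nu^k)+\delta^2)$. Integrate the semiconvexity inequality for $V_1$ against $\chi$, and the one for $V_2$ against $\chi\otimes\chi$. Since $V_2$ is even, this gives

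$$-\int\alpha_1\nabla\Psi[\alpha_1]\cdot(x-\bar Z)\le\mathcal V(\alpha_2)-\mathcal V(\alpha_1)+C\big(\mathcal W(\alpha,\nu^k)+\delta^2\big).\tag{24}$$

**Lemma 5.1.** *Let $u$ be a solution with viscosity $\varepsilon'\in[0,\bar\varepsilon]$, and let $k\le K$. The map $s\mapsto\mathcal W(u_s,\nu^k)$ is absolutely continuous and $\frac12$-Hölder with constant $C$. For a.e. $s$,*
$$\frac d{ds}\mathcal W(u_s,\nu^k)\le\mathcal F_\varepsilon(\mu_k)-\mathcal F_\varepsilon(u_s)+C\Big(\mathcal W(u_s,\nu^k)+\delta\big(1+\|b_s\|_{L^2(u_s)}\big)+|\varepsilon-\varepsilon'|\Big).$$

*Proof.* By (3), the quantities $|\mathcal U(u_s)|$, $|\operatorname{Ent}(u_s)|$ and $\int_0^T\|b_s\|^2_{L^2(u_s)}ds$ are at most $C$.

For each $q$, the function $s\mapsto\tau\int g^qu_s$ is absolutely continuous. At every Lebesgue point of $s\mapsto u_sb_s\in L^1(X)$, its derivative is $\int u_sb_s\cdot(\bar y^0-\bar y^q)$. This is bounded by $\operatorname{diam}(X)\|b_s\|_{L^2(u_s)}$, uniformly in $q$. The regularity claims follow from (9). For a.e. $s$ we also get
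$$\frac d{ds}\mathcal W(u_s,\nu^k)=\int u_sb_s\cdot(\bar y^0-\bar y^q),$$
where $q$ matches $u_s$ to $\nu^k$.

Glue $(u_s,\mu_k)$ through $\nu^k$. Lemma 2.2 gives $|\bar y^0-x|\le C\delta$. Jensen's inequality and (23) give
$$\int u_s|\bar Z-\bar y^q|^2\le\int u_s\sum_j\pi^q_j|Z_j-y_j|^2\le C\delta^2 .$$
We may therefore replace $\bar y^0-\bar y^q$ by $x-\bar Z$, at the cost $C\delta\|b_s\|_{L^2(u_s)}$.

The drift part of $u_sb_s$ is handled by (24). For the diffusion part, (14) gives
$$-\int\nabla(u_s^m+\varepsilon'u_s)\cdot(x-\bar Z)\le\int\big(u_s^{m-1}(x)+\varepsilon'\big)\log\frac{\mu_k(z)}{u_s(x)}\,d\chi .$$
Since $r_1^{m-1}\log(r_2/r_1)\le U(r_2)/r_2-U(r_1)/r_1$, the right side is at most
$$\mathcal U(\mu_k)-\mathcal U(u_s)+\varepsilon'\big(\operatorname{Ent}(\mu_k)-\operatorname{Ent}(u_s)\big).$$
Both entropies are bounded, so replacing $\varepsilon'$ by $\varepsilon$ costs $C|\varepsilon-\varepsilon'|$. ∎

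For $A\ge0$, put $\varpi_A(\alpha)=\int\alpha\,(|\log\alpha|-A)_+$ if $m=1$, and $\varpi_A=0$ if $m>1$.

**Lemma 5.2.** *There are numbers $r_k\geq0$ with $\sum_{k<K}r_k\le C\delta^\theta$ such that, for all $A\ge0$ and all probability densities $\alpha$ with $\mathcal U(\alpha)<\infty$,*
$$\mathcal W(\alpha,\nu^{k+1})-\mathcal W(\alpha,\nu^k)\le\tau\Big(\mathcal F_\varepsilon(\alpha)-\mathcal F_\varepsilon(\mu_k)+C\mathcal W(\alpha,\nu^k)+C\varpi_A(\alpha)\Big)+(1+A)r_k .$$

*Proof.* In Lemma 3.2, write
$$\mu_k\nabla g_k=\nabla w_k^m+\mu_k\nabla\Psi[\mu_k]+\big(\mu_k\nabla G_k-\nabla w_k^m\big)+\mu_k\nabla V_2*(\nu^k-\mu_k).$$
The second term is handled by (24) and the third by (22). Semiconvexity gives $\nabla V_2\in BV_{\rm loc}$, so the fourth term has $L^1$ norm at most $CW_1(\nu^k,\mu_k)\le C\delta$. Also, $\sum_k\tau\int\mu_k\kappa_k\le C\tau$ by (18).

For the first term we use (14). In view of (22), it suffices to show that

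$$\int w^m\mathcal L\le\mathcal U(\alpha)-\mathcal U(\mu)+C(1+A)\int|w-\mu|+C\varpi_A(\alpha),\tag{25}$$

where $w=w_k$ and $\mu=\mu_k$.

If $m=1$, then $\int\mu\mathcal L=\mathcal U(\alpha)-\mathcal U(\mu)$, and both $|\log\mu|$ and $w/\mu$ are bounded. Thus (25) follows from
$$\int(w-\mu)\mathcal L\le\int\frac{|w-\mu|}\mu(x)\,\big(C+A+(|\log\alpha(z)|-A)_+\big)\,d\chi .$$

If $m>1$, we use Young's inequality in the form
$$w^mz\le\mu^m(e^z-1)+\phi,\qquad \phi:=w^m\log(w^m/\mu^m)-w^m+\mu^m .$$
Take $z=(m-1)\log(\alpha(Z_j)/\mu)$, average over $j$ and integrate. The result is
$$\int w^m\mathcal L\le\mathcal U(\alpha)-\mathcal U(\mu)+\frac1{m-1}\int\phi .$$
Where $w\le\mu$, we have $\phi\le\mu^m-w^m\le C|w-\mu|$. Where $w>\mu$,
$$\phi\le(w^m-\mu^m)\log(w^m/\mu^m)\le m^2(w-\mu)\,w^{m-1}\log(w/\mu).$$
The factor $w^{m-1}\log(w/\mu)$ is bounded, because $\mu\ge(w/C)^{1/\theta}$ and $w\le C$. This proves (25). ∎

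We now drop the restrictions on $t$ and $\delta$.

**Theorem 5.3.** *Let $X,m,T,t_0,V_1,V_2,u_0$ be as in Section 2. There is a constant $C$ with the following property. For every finite nonempty $Y\subset X$, every $\tau\in(0,1]$, every $t\in[t_0,1]$, and every solution $u$ with viscosity $\varepsilon'\in[0,\bar\varepsilon]$, the iterates (5) satisfy*

$$\boxed{\max_{k\tau\le T}W_2^2(\nu^k,u_{k\tau})\le C\Big((h+\sqrt\tau)^\theta+\Big|\frac{1-t}t-\varepsilon'\Big|\Big).}\tag{26}$$

*Proof.* Since $W_2\le\operatorname{diam}X$, we may assume that $\delta\le\delta_0$, and we may decrease $\delta_0$. Assume first that $t<1$.

*Step 1: combining the two inequalities.* Put $\mathcal W_k=\mathcal W(u_{k\tau},\nu^k)$. The potential $q=0$ matches $u_0$ to $\nu^0$, so $\mathcal W_0=0$.

Fix $s\in I_k=(k\tau,(k+1)\tau)$. Apply Lemma 5.1 with $\nu^k$ on $(k\tau,s)$, then Lemma 5.2 with $\alpha=u_s$, and then Lemma 5.1 with $\nu^{k+1}$ on $(s,(k+1)\tau)$. Add the three inequalities and average over $s\in I_k$. The terms containing $\mathcal F_\varepsilon(u)$ cancel. Since $\mathcal W(u_s,\nu^i)\le\mathcal W_i+C\sqrt\tau$ for $i\in\{k,k+1\}$, we obtain
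$$\begin{aligned}\mathcal W_{k+1}-\mathcal W_k\le{}&\frac\tau2\big(\mathcal F_\varepsilon(\mu_{k+1})-\mathcal F_\varepsilon(\mu_k)\big)+C\tau(\mathcal W_k+\mathcal W_{k+1})+(1+A)r_k\\&+C\int_{I_k}\Big(\delta\big(1+\|b_s\|_{L^2(u_s)}\big)+|\varepsilon-\varepsilon'|+\varpi_A(u_s)\Big)ds .\end{aligned}$$
The first term telescopes to $O(\tau)$. Because $\tau\le\delta_0^2$ is small, the discrete Grönwall lemma applies. Together with (12), it gives

$$\max_{k\le K}W_2^2(\nu^k,u_{k\tau})\le C\Big((1+A)\delta^\theta+|\varepsilon-\varepsilon'|+\int_0^T\varpi_A(u_s)\,ds\Big).\tag{27}$$

If $m>1$, taking $A=0$ proves (26).

*Step 2: the case $m=1$.* By dominated convergence, the last integral in (27) tends to zero as $A\to\infty$. Apply (27) along any sequence of schemes with $\delta\to0$ and $0<\varepsilon\to\varepsilon'$, and then let $A\to\infty$. With (23), this shows that each $u_s$ is a weak limit of densities $\mu_k$.

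These densities satisfy $|\log\mu_k|\le M+1$, so $u_s$ does too. Hence $\varpi_{M+1}(u_s)=0$, and (27) with $A=M+1$ is (26).

*Step 3: the endpoint $t=1$.* Fix $Y$ and $\tau$, and let $t\uparrow1$. The functions $\pi_j^0$ converge a.e. to the Voronoi indicators, so $v_j\to\sigma_j>0$ and $\nu^0$ converges.

Suppose that $\nu^k$ converges to the $k$-th unregularized iterate. Then $\mu_k$ converges in $L^1$. The relative entropy in (1) is bounded by a constant depending on $Y$. Hence the objective of (1), minimized over $\gamma$, converges uniformly on $\mathcal P(Y)$. Its limit is continuous and strictly convex, so $\nu^{k+1}$ converges to the next unregularized iterate. By induction, (26) passes to the limit. ∎

The reconstructed densities also converge strongly, so oscillations at the scale of the mesh do not persist.

**Corollary 5.4.** *In the setting of Theorem 5.3, let $\delta\le\delta_0$ and $\mathfrak e=\delta^\theta+|\varepsilon-\varepsilon'|$. Then*
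$$\sum_{k<K}\int_{I_k}\|\mu_k-u_s\|_{L^{m+1}}^{m+1}\,ds\le C\mathfrak e^{1/4}.$$

*Proof.* By Step 3 above, we may assume that $t<1$. As in Step 2, $u$ is bounded by $C$.

For $s\in I_k$, put $\varphi_s=w_k^m-u_s^m$. This function is bounded. We have $|\nabla w_k^m|\le C\Lambda_k$ and $|\nabla u^m|\le u|b|+Lu$, so (18) and (3) give $\int_0^{K\tau}\|\varphi_s\|_{W^{1,1}}ds\le C$. Extending $\varphi_s$ and mollifying at scale $r$, we get
$$\int(\mu_k-u_s)\varphi_s\le Cr\|\varphi_s\|_{W^{1,1}}+\frac CrW_1(\mu_k,u_s).$$
By (3), (23) and (26), $W_1(\mu_k,u_s)\le C\mathfrak e^{1/2}$. Take $r=\mathfrak e^{1/4}$, and use (22) to replace $w_k^m$ by $\mu_k^m$. The claim follows from $|\mu-u|^{m+1}\le(\mu-u)(\mu^m-u^m)$. ∎

**Remark 5.5 (The counting measure).** The values of the weights $\sigma_j$ enter the estimates only through Lemma 2.2. For the counting measure used in [8], one has $\zeta_{2\eta}\le N$ and $\zeta_\eta\ge e^{-(\operatorname{dist}(x,X)+h)^2/(2\eta)}$. All the results then hold with $h+\sqrt\tau$ replaced by $h+\sqrt{\tau(1+\varepsilon\log N)}$.

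**Remark 5.6 (Scope).** We do not claim that the exponents in (26) are optimal. The exponent $\theta$ tends to zero as $m\to\infty$, and the hard congestion constraint is not covered. The convergence theorem of [15] does include that constraint, on regular grids and under the condition $h/\tau\to0$.

## 6 Examples

### 6.1 The choice of reconstruction

The role of the smoothed cells can be seen in a translation invariant model. Take $Y=h\mathbb Z\subset\mathbb R$, $F=0$ and a fixed $t<1$. Any rule for turning $\nu^k$ into the next source by spreading atoms symmetrically gives a random walk on $Y$. Its viscosity is the variance of one step divided by $2\tau$. Three rules give the following limiting viscosities.

| Source for the next step | $\tau/h^2\to0$ | $\tau/h^2\to\infty$ |
|---|---|---|
| The atoms themselves | $0$ | $\varepsilon/2$ |
| Uniform on Voronoi cells | $\varepsilon\log2$ | $\varepsilon/2$ |
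| Smoothed cells, as in (5) | $\varepsilon$ | $\varepsilon$ |

In the first two rows, a step is asymptotically Gaussian with variance $\eta$ when $\eta\gg h^2$. When $\eta\ll h^2$, an atom moves only with exponentially small probability. In that regime a uniform cell sends to each neighbor, to leading order, the fraction
$$\frac1h\int_0^\infty\frac{dz}{1+e^{hz/\eta}}=\frac{\eta\log2}{h^2}$$
of its mass. Neither rule has a limit that is independent of the regime.

For smoothed cells, $v_j=h$. By periodicity and (7), the variance of one step is
$$\frac1h\int_0^h\sum_{i,j}\pi_i^0\pi_j^0(y_i-y_j)^2\,dx=\frac{2\eta}h\int_0^h(\bar y^0)'\,dx=2\eta .$$
The viscosity is therefore exactly $\varepsilon$ for all $h$ and $\tau$.

### 6.2 Stopping the ODE halfway

The experiments in [8] lose accuracy as $t\to1$, where the integrands concentrate. For equations with linear diffusion this limit can be avoided altogether. To solve
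$$\partial_su=\Delta u+\operatorname{div}\big(u\nabla(V_1+V_2*u)\big),$$
run (5) with $m=1$, the potentials $2V_1$ and $2V_2$, and $t=\frac12$. Then $\varepsilon=1$, and (2) is the desired equation at double speed. Theorem 5.3 gives
$$\max_{2k\tau\le T}W_2(\nu^k,u_{2k\tau})\le C\big(h^{1/2}+\tau^{1/4}\big)$$
on every cloud, although the ODE of Remark 2.1 is integrated only over $[0,\frac12]$.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[2] R. Bailo, J. A. Carrillo, H. Murakawa, M. Schmidtchen. Convergence of a fully discrete and energy-dissipating finite-volume scheme for aggregation-diffusion equations. arXiv:2002.10821.

[3] A. Baradat, S. Cherf. A convergence rate for the entropic JKO scheme. arXiv:2604.08283.

[4] A. Baradat, A. Hraivoronska, F. Santambrogio. Using Sinkhorn in the JKO scheme adds linear diffusion. Preprint, 2025.

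[5] J.-D. Benamou, G. Carlier, Q. Mérigot, É. Oudet. Discretization of functionals involving the Monge–Ampère operator. *Numer. Math.* 134 (2016).

[6] S. G. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163 (1999).

[7] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44 (1991).

[8] A. Cances, L. Nenna, D. Omarov, B. Pass. Ordinary differential equations for regularized variational problems involving semi-discrete optimal transport. arXiv:2604.03780.

[9] C. Cancès, T. O. Gallouët, G. Todeschi. A variational finite volume scheme for Wasserstein gradient flows. *Numer. Math.* 146 (2020).

[10] G. Carlier, A. Delalande, Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.* 25 (2025).

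[11] G. Carlier, V. Duval, G. Peyré, B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.* 49 (2017).

[12] J. A. Carrillo, M. Di Francesco, A. Figalli, T. Laurent, D. Slepčev. Global-in-time weak measure solutions and finite-time aggregation for nonlocal interaction equations. *Duke Math. J.* 156 (2011).

[13] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[14] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161 (2002).

[15] A. Hraivoronska, F. Santambrogio. Convergence of the fully discrete JKO scheme. arXiv:2504.13513.

[16] A. Hraivoronska, A. Schlichting, O. Tse. Variational convergence of the Scharfetter–Gummel scheme to the aggregation-diffusion equation and vanishing diffusion limit. arXiv:2306.02226.

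[17] M. Jacobs, I. Kim, J. Tong. The $L^1$-contraction principle in optimal transport. Preprint, 2020. (Contains a comparison principle for the unregularized JKO step, analogous to the one in Lemma 4.1.)

[18] R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29 (1998).

[19] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

[20] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128 (1997).

[21] G. Peyré. Entropic approximation of Wasserstein gradient flows. *SIAM J. Imaging Sci.* 8 (2015).

[22] *Iterating semi-discrete JKO steps by stochastic approximation.* arXiv:2612.26235.
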